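\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\widehat{X}}
\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\Lm}{\underline{L}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Explicit minimisation of a quadratic under a general quadratic constraint: a stable resolution with the fewest possible cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimisation of a quadratic in $n$ variables under one quadratic constraint is resolved, for all well-posed instances, into $n+1$ cases. On each case, one explicit formula gives a global minimiser that depends continuously on all the coefficients. No such resolution has fewer cases, even if approximate minimisers are accepted. The objective need not be convex, and the constraint may be an equality or an inequality. The number $n+1$ is also optimal for continuity of the whole solution set, whose sharp upper H\"older exponent at each instance is identified as $1$, $1/2$ or $1/3$. These results strengthen the main theorem of Albers, Critchley and Gower, whose solutions can jump within a single case. The construction cuts a sphere by successive polar hyperplanes and selects no eigenvectors. It follows that the topological complexity of the (generalised) trust region subproblem is exactly $n$.
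\end{abstract}

\section{Introduction}

\subsection{Background}

Minimising a quadratic under one quadratic constraint is a basic step in constrained least squares, Procrustes analysis and trust region methods. Albers, Critchley and Gower \cite{ACG} solved the problem explicitly for a convex objective. Their main result, Theorem 8.1, gives the optimal value and solution set of every regular canonical form of a strictly convex problem, through a short list of cases. They observe that the solution set can change abruptly under arbitrarily small changes in the data. They ask whether their approach extends to non-convex objectives, and how it might guide computation in the presence of this instability.

The instability is not confined to the boundaries between their cases. Passage to canonical form involves finding eigenvalue multiplicities and choosing eigenvectors, and neither operation is continuous. For example, minimising the distance from the origin to the ellipse $x_1^2+\gamma x_2^2=1$ falls under the same case of their theorem for every $\gamma>0$, yet no choice of minimiser is continuous at $\gamma=1$. The present paper determines how many cases are needed if each is to carry a continuous formula, and supplies formulae attaining that number.

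For a single instance, much is known without convexity. Mor\'e \cite{More} characterised the global minimisers. Boundedness, attainment and computation are treated in \cite{HLS,XWS,JLW,AN}. When the Hessian of the Lagrangian is singular, the usual device, as in \cite{MS}, is to move along a chosen null vector. Stability under a ball constraint is studied in \cite{LTY,WH,KKT}. Sharp error bounds and gradient inequalities are given in \cite{JL} for the ball and in \cite{SGE} for general quadrics.

Counting the pieces on which a problem can be solved continuously goes back to Schwarz \cite{Schwarz}. Smale \cite{Smale} and Vassiliev \cite{Vassiliev} used this idea to bound the branching of algorithms for polynomial roots. Hertling \cite{Hertling} and Ziegler \cite{Ziegler} developed related measures of discontinuity, the latter with applications to eigenvectors. We know of no earlier determination of this number for the present problem, even when the constraint is a ball.

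\subsection{Notation and conventions}

We follow \cite{ACG} where possible. A prime denotes transposition, $A\succ O$ means that $A$ is positive definite, and $A^-$ is the Moore--Penrose inverse. The first unit coordinate vector, in any dimension, is $e_1$, and $S^{n-1}$ is the unit sphere of $R^n$. A \emph{quadratic} is a real polynomial of degree at most two. We often use the fact that a local extremum of a quadratic on $R^n$ is a global one. Distance between problems is the Euclidean distance between their coefficients. Continuity of compact sets refers to the Hausdorff metric.

\subsection{The general problem $\mathbb{P}_\omega$}

\begin{definition}
Let $\omega=(L,Q)$, where
\[
L(x)=x'Ax+2a'x+a_0,\qquad Q(x)=x'Bx+2b'x-k,
\]
with $A$ and $B$ symmetric of order $n\geq1$. Put $X:=\{x:Q(x)=0\}$. The problem $\mathbb{P}_\omega$ is to find $\Lm_\omega:=\inf_XL$ and the set $\X_\omega$ on which it is attained. We call $\omega$:
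\begin{enumerate}
\item[(a)] \emph{two-sided} if $Q$ takes both signs and $A+\lambda B\succ O$ for some real $\lambda$;
\item[(b)] \emph{pointlike} if $B$ is definite and $X$ is a single point;
\item[(c)] \emph{well-posed} if it is either.
\end{enumerate}
The well-posed problems form the class $\Omega_n$, and the two-sided ones the open set $\Omega_n^\circ$.

In the \emph{inequality variant} the constraint is $Q(x)\leq0$. The corresponding class $\Omega_n^{\leq}$ comprises those $\omega$ for which $Q$ takes a negative value and $A+\lambda B\succ O$ for some $\lambda\geq0$.
\end{definition}

\begin{remark}
Theorem 8.1 of \cite{ACG} concerns feasible problems with $A\succ O$ and $B\neq O$ which are \emph{regular}, meaning that $B$ is nonsingular or $b$ lies outside its range. All of these are well-posed. Indeed, if $Q$ has a zero but does not take both signs, then $B$ is semi-definite with $b$ in its range, and regularity makes $B$ definite. The class $\Omega_n^{\leq}$ contains every trust region subproblem.
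\end{remark}

\begin{remark}
For $n\geq2$, a feasible problem is well-posed exactly when all nearby feasible problems have solutions and these are uniformly bounded. One direction is Lemma \ref{closed} below. For the other, let $\omega\notin\Omega_n$ be feasible.

If $Q$ does not take both signs, say $Q\geq0$, then $X$ is an affine subspace of positive dimension. Take a linear function $\ell$ that is not constant on $X$. Adding $M^{-3}(\ell-M)^2$ to $Q$ sends the feasible set to infinity as $M\to\infty$.

Otherwise, no $A+\lambda B$ is positive definite, so Finsler's lemma \cite{Finsler} gives $u\neq0$ with $u'Bu=0$ and $u'Au\leq0$. A small perturbation achieves $B\neq O$, $u'Bu=0$ and $u'Au<0$. The perturbed problem has no solution: when $B\neq O$ and $Q$ takes both signs, a solution exists only if some $A+\lambda B$ is positive semi-definite \cite[Theorem 3.2]{More}.
\end{remark}

\begin{definition}
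A \emph{stable resolution} of a class of problems is a finite partition of it into \emph{cases}, together with a map $\xi$ that is continuous on each case and satisfies $\xi(\omega)\in\X_\omega$. In an \emph{$\varepsilon$-resolution}, this last requirement is weakened to
\[
|Q(\xi(\omega))|\leq\varepsilon,\qquad L(\xi(\omega))\leq\Lm_\omega+\varepsilon .
\]
The same terms apply to the inequality variant, with the modulus sign removed. The cases may be arbitrary sets.
\end{definition}

\subsection{Overview of paper}

Sections \ref{S:centred} and \ref{S:value} reduce a two-sided problem to centred least-squares form and give its value and solution set. This material is known in substance. It is proved here with the continuity properties that we need.

Section \ref{S:reduction} constructs a stable resolution with $n+1$ cases. Section \ref{S:lower} shows that none has fewer. Section \ref{S:rates} finds the exact rate at which solutions can move. These results are assembled in the main result, Theorem \ref{main}.

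Section \ref{S:ineq} treats the inequality variant. Section \ref{S:instability} determines the least number of tests in an algorithm, and shows that ill-posed problems cost further cases. Section \ref{S:discussion} is a short discussion, and an appendix contains two worked examples.

\section{Centred least-squares form}\label{S:centred}

\begin{lemma}\label{closed}
On $\Omega_n$, solution sets are nonempty, compact and locally uniformly bounded, and $\Lm_\omega$ is continuous. If $\omega_i\to\omega$, every limit point of solutions of the $\omega_i$ solves $\omega$. The same holds for the inequality variant on $\Omega_n^{\leq}$. In particular, any choice of solutions is continuous at a problem whose solution is unique.
\end{lemma}

\begin{proof}
If $\omega$ is pointlike, completing the square shows that nearby feasible sets shrink to its one feasible point, and all the claims follow.

Otherwise, fix $\lambda$ with $A+\lambda B\succ O$, taking $\lambda\geq0$ in the inequality variant. Then $L+\lambda Q$ is coercive, uniformly near $\omega$, and $L\geq L+\lambda Q$ at feasible points. Hence solutions exist, and they remain bounded as long as the optimal values are bounded above.

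Since local extrema of $Q$ are global, $Q$ takes both signs in every ball about a feasible point. In the inequality variant, it takes a negative value there. Each feasible point of $\omega$ is therefore a limit of feasible points of the $\omega_i$, whence $\limsup\Lm_{\omega_i}\leq\Lm_\omega$. Solutions of the $\omega_i$ are thus bounded, and each of their limit points is feasible for $\omega$ with loss at most $\Lm_\omega$. The claims follow.
\end{proof}

The affine reduction of \cite{ACG} can be carried out smoothly, and without convexity.

\begin{lemma}\label{centre}
There are smooth functions $\lambda_0$, $l_0$, $t$ and $T$ of $\omega\in\Omega_n^\circ$, with $T$ nonsingular, such that
\[
(L+\lambda_0Q)(t+Ty)=l_0+\|y\|^2\qquad(y\in R^n).
\]
\end{lemma}

\begin{proof}
On the open interval where $A+\lambda B\succ O$, the function $\lambda^2-\log\det(A+\lambda B)$ has second derivative at least $2$ and tends to $+\infty$ at both ends. Its unique minimiser $\lambda_0$ is smooth in $\omega$, by the implicit function theorem. Take $T:=(A+\lambda_0B)^{-1/2}$, $t:=-T^2(a+\lambda_0b)$ and $l_0:=(L+\lambda_0Q)(t)$.
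\end{proof}

The \emph{centred form} of $\omega$ is the problem of minimising $\|y\|^2$ subject to $Q(t+Ty)=0$. The map $y\mapsto t+Ty$ carries its solution set onto $\X_\omega$. When working with a centred form, we write $x$, $Q$, $B$ and $b$ for the transformed quantities, and $\rho$ for the distance from the origin to $X$. By Lemma \ref{closed}, $\rho$ is continuous.

\section{The minimised objective function and the solution set}\label{S:value}

Consider a two-sided problem in centred form. If $Q(0)=0$, then $\rho=0$ and $\X=\{0\}$. Otherwise we divide $Q$ by $Q(0)$, so that $Q(x)=x'Bx+2b'x+1$. This scaling is understood from now on.

\begin{definition}
For $\lambda\in\Lambda:=\{\lambda\geq0:I+\lambda B\succ O\}$, let $x(\lambda):=-\lambda(I+\lambda B)^{-1}b$. Put
\[
\lh:=\sup\{\lambda\in\Lambda:Q(x(\lambda))>0\},\qquad H:=I+\lh B,\qquad c:=-\lh H^-b .
\]
\end{definition}

The next result merges the three singly-Lagrangian cases of \cite[Theorem 8.1]{ACG}; compare also \cite{More}.

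\begin{proposition}\label{value}
Let $Q(0)=1$. Then $0<\lh<\infty$, the matrix $H$ is positive semi-definite, $Hc=-\lh b$ and $\rho^2=\lh(1+b'c)$. Moreover,
\begin{equation}\label{identity}
\|x\|^2-\rho^2+\lh Q(x)=(x-c)'H(x-c)\qquad(x\in R^n),
\end{equation}
and
\begin{equation}\label{set}
\X=\{c+u:Hu=0,\ \|u\|=\zeta\},\qquad\zeta:=(\rho^2-\|c\|^2)^{1/2}.
\end{equation}
The multiplier $\lh$ depends continuously on $Q$.
\end{proposition}

\begin{proof}
For $\lambda\in\Lambda$, the point $x(\lambda)$ minimises $\|x\|^2+\lambda Q(x)$. The minimum $d(\lambda)$ is concave, with derivative $Q(x(\lambda))$. This derivative is therefore nonincreasing, and it equals $1$ at $\lambda=0$. So $\lh>0$, and $Q(x(\lambda))>0$ on $[0,\lh)$.

Fix $x_-$ with $Q(x_-)<0$. For $0\leq\lambda<\lh$,
\begin{equation}\label{bound}
\|x(\lambda)\|^2\leq d(\lambda)\leq\|x_-\|^2+\lambda Q(x_-).
\end{equation}
Thus $\lh$ is finite, and $x(\lambda)$ has a limit point $x_*$ as $\lambda\uparrow\lh$. This point minimises $\|x\|^2+\lh Q(x)$, and $Q(x_*)\geq0$. In particular, $H$ is positive semi-definite with $b$ in its range.

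If $H$ is nonsingular, the definition of $\lh$ gives $Q(x_*)=0$. Otherwise, take $u\neq0$ with $Hu=0$. Every point of the line $x_*+Ru$ is again a minimiser, and $Q$ vanishes somewhere on that line because $u'Bu<0$. Either way, the minimum of $\|x\|^2+\lh Q(x)$ is attained at a feasible point, and so equals $\rho^2$. Completing the square gives the formula for $\rho^2$ and (\ref{identity}). Hence $\X$ consists of the points of norm $\rho$ with $H(x-c)=0$. Since $c$ is orthogonal to the null space of $H$, this is (\ref{set}).

Finally, let $Q_i\to Q$. By (\ref{bound}), their multipliers are bounded. For any limit point $\lambda$ of these, $\|x\|^2-\rho^2+\lambda Q(x)$ is nonnegative, and it vanishes at each $\widehat x\in\X$. So $\widehat x+\lambda(B\widehat x+b)=0$. As $\widehat x\neq0$, this equation determines $\lambda$, which must be $\lh$.
\end{proof}

Although $\rho$, $\lh$ and $H$ are continuous, the centre $c$ and the null space of $H$ are not. The construction that follows uses neither.

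\section{Dimension reduction by polar hyperplanes}\label{S:reduction}

Geometrically, all solutions of a centred form lie on the sphere of radius $\rho$. We test one point of this sphere. If it is infeasible, its polar hyperplane with respect to the quadratic (\ref{identity}) contains every solution, and so cuts out a sphere of lower dimension that contains $\X$. The step is then repeated. This use of polarity is the one familiar from conjugate direction methods.

To continue without further cases, we need a continuous frame for the new sphere. For a unit vector $\nu\neq-e_1$, let $V(\nu)$ be the Householder matrix
\[
I-\frac{(\nu+e_1)(\nu+e_1)'}{1+\nu'e_1}
\]
with its first column, which is $-\nu$, deleted. The columns of $V(\nu)$ form an orthonormal basis of $\nu^\perp$, continuous in $\nu$. The key point is that the excluded direction $-e_1$ never arises.

\begin{definition}\label{recursion}
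For a two-sided problem in centred form, put $o_1:=0$, $r_1:=\rho$ and $U_1:=I_n$. For $j=1,\ldots,n$, the $j$th \emph{candidate} is
\[
p_j:=o_j+r_jU_je_1 .
\]
If $Q(p_j)=0$, stop. Otherwise put
\[
g_j:=U_j'(Hp_j+\lh b),\qquad\nu_j:=\frac{g_j}{\|g_j\|},\qquad
\kappa_j:=\nu_j'e_1-\frac{\lh\,Q(p_j)}{r_j\|g_j\|},
\]
and continue with
\[
o_{j+1}:=o_j+r_j\kappa_jU_j\nu_j,\qquad r_{j+1}:=r_j(1-\kappa_j^2)^{1/2},\qquad U_{j+1}:=U_jV(\nu_j).
\]
If none of $p_1,\ldots,p_n$ is feasible, stop at $p_{n+1}:=o_{n+1}$.
\end{definition}

When $Q(0)=0$ the recursion stops at $p_1=0$, so $\lh$ and $H$ are defined whenever they are needed. For $j\leq n$, the matrix $U_j$ has $n-j+1$ orthonormal columns, and we write
\[
\Sigma_j:=\{o_j+r_jU_jw:\|w\|=1\}.
\]

\begin{lemma}\label{step}
If the recursion reaches step $j\leq n$, then $\X\subseteq\Sigma_j\subseteq\Sigma_1$. If it does not stop there, then
\[
r_j>0,\qquad g_j\neq0,\qquad-1\leq\kappa_j<\nu_j'e_1 ,
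\]
so that the next step is well defined. If it reaches $p_{n+1}$, then $\X=\{p_{n+1}\}$.
\end{lemma}

\begin{proof}
The inclusions hold for $j=1$. Assume them for $j$, and let $Q(p_j)\neq0$. Take any $\widehat x\in\X$, and write $\widehat x=o_j+r_jU_jw$ with $\|w\|=1$. Since $\|p_j\|=\rho$ and $H(\widehat x-c)=0$, the identity (\ref{identity}) gives
\[
0<\lh Q(p_j)=(p_j-c)'H(p_j-c)=(p_j-\widehat x)'(Hp_j+\lh b)=r_j(e_1-w)'g_j .
\]
Hence $r_j>0$, $g_j\neq0$ and
\[
-1\leq\nu_j'w=\kappa_j<\nu_j'e_1\leq1 .
\]
In particular, $\nu_j\neq-e_1$.

If $j<n$, the unit vectors $w$ with $\nu_j'w=\kappa_j$ are precisely the vectors $\kappa_j\nu_j+(1-\kappa_j^2)^{1/2}V(\nu_j)\widetilde w$ with $\|\widetilde w\|=1$. So $\X\subseteq\Sigma_{j+1}\subseteq\Sigma_j$.

If $j=n$, both $\nu_n$ and $w$ are $\pm1$, and the last display forces $\nu_n=1$ and $w=\kappa_n=-1$. Thus $\widehat x=o_{n+1}$.
\end{proof}

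\begin{definition}\label{cases}
For $j=1,\ldots,n+1$, Case $C_j$ comprises the two-sided problems whose recursion stops at $p_j$. For these, $\xi(\omega):=t+Tp_j$, with $t$ and $T$ as in Lemma \ref{centre}. Pointlike problems are added to $C_{n+1}$, with $\xi(\omega):=-B^{-1}b$.
\end{definition}

\begin{proposition}\label{upper}
Definition \ref{cases} gives a stable resolution of $\Omega_n$. Every problem in $C_{n+1}$ has a unique solution.
\end{proposition}

\begin{proof}
By Lemma \ref{step}, the recursion stops at a feasible point of norm $\rho$, which is a solution. The same lemma gives uniqueness on $C_{n+1}$, and continuity there follows from Lemma \ref{closed}.

Let $O_j$ be the set of two-sided problems whose recursion reaches step $j\leq n$. We show by induction that $O_j$ is open and that $(o_j,r_j,U_j)$ is continuous on it. This holds for $j=1$, since $\rho$ is continuous. If it holds for $j<n$, then $p_j$ is continuous on $O_j$, so $O_{j+1}=\{\omega\in O_j:Q(p_j)\neq0\}$ is open. On $O_{j+1}$ we have $Q(0)\neq0$. The scaled $Q$, the multiplier $\lh$ and $H$ are therefore continuous there, by Proposition \ref{value}. By Lemma \ref{step}, no denominator in Definition \ref{recursion} or in $V(\nu_j)$ vanishes. This completes the induction. As $C_j\subseteq O_j$, the map $\xi$ is continuous on $C_j$.
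\end{proof}

\section{The least number of cases}\label{S:lower}

\subsection{Single solutions}

We use the Borsuk--Ulam theorem: every continuous odd map from $S^n$ to $R^n$ has a zero. The next lemma adapts Ky Fan's covering theorem \cite{Fan} to a cylinder, by the standard device of composing with a Vandermonde matrix.

\begin{lemma}\label{fan}
Let $Z:=S^{n-1}\times[-1,1]$, and let $z=(u,s)\mapsto\omega(z)$ be a continuous family of problems with $\omega(-z)=\omega(z)$. Suppose that the family is partitioned into finitely many cases, and that a map $\xi$ into $R^n$ is continuous on each. Suppose also that
\[
y(z):=u'\xi(\omega(z))
\]
never vanishes, and is positive whenever $s\geq3/4$. Let $Z_j$ be the set of $z$ for which $\omega(z)$ lies in the $j$th case. Then some point of $Z$ lies in the closures of at least $n+1$ of the $Z_j$.
\end{lemma}

\begin{proof}
Let $Z_1,\ldots,Z_N$ be the nonempty ones, and put $Z_j^\pm:=\{z\in Z_j:\pm y(z)>0\}$. Then $Z_j^-=-Z_j^+$, and both sets are relatively closed in $Z_j$. For $0<\eta\leq1/4$, define
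\[
\phi_j(z):=\bigl[\dist(z,Z_j^-)-\dist(z,Z_j^+)\bigr]\max\{0,\ \eta-\dist(z,Z_j)\}.
\]
Each $\phi_j$ is continuous and odd, and is nonzero on $Z_j$. Hence $\phi:=(\phi_1,\ldots,\phi_N)'$ never vanishes. Each point $(u,1)$ is at distance at least $1/4$ from every $Z_j^-$, so all entries of $\phi(u,1)$ are nonnegative.

Extend $\phi$ to the top face of the solid cylinder by
\[
\phi(\tau u,1):=\tau\phi(u,1)+(1-\tau)(1,\ldots,1)'\qquad(0\leq\tau\leq1),
\]
and to the bottom face by oddness. The entries of $\phi$ have nonzero sum on both faces. Radial projection identifies the whole boundary of the solid cylinder with $S^n$, and commutes with $z\mapsto-z$.

Let $M$ be the $n\times N$ matrix with entries $M_{ij}=j^{\,i-1}$. By the Borsuk--Ulam theorem, $M\phi$ has a zero $z_\eta$. The first row of $M$ consists of ones, so $z_\eta$ lies on neither face and belongs to $Z$. Any $n$ or fewer columns of $M$ are linearly independent, so $\phi(z_\eta)$ has at least $n+1$ nonzero entries. Thus $z_\eta$ is within $\eta$ of $n+1$ of the $Z_j$. Let $\eta\to0$ along a sequence on which these indices are fixed and $z_\eta$ converges.
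\end{proof}

We apply this to two families, indexed by $(u,s)\in Z$:
\begin{align}
L(x)&=\|x-su\|^2, & Q(x)&=1+\|x\|^2-2(u'x)^2;\label{F1}\\
L(x)&=-(u'x)^2-2s\,u'x, & Q(x)&=\|x\|^2-1.\label{F2}
\end{align}
Both lie in $\Omega_n\cap\Omega_n^{\leq}$. The first consists of regular, strictly convex problems. The inequality variant of the second consists of trust region subproblems.

\begin{proposition}\label{lower}
In any $\frac12$-resolution of (\ref{F1}) or of (\ref{F2}), under either form of the constraint, some problem lies in the closures of at least $n+1$ cases.
\end{proposition}

\begin{proof}
We check the conditions on $y=u'\xi$ in Lemma \ref{fan}.

In (\ref{F1}), $Q(x)\geq1-(u'x)^2$ and $\pm u$ are feasible, so $\Lm=(1-|s|)^2$. From $Q(\xi)\leq\frac12$ we get $y\neq0$. If $y<0$ and $s\geq\frac34$, then $L(\xi)>s^2\geq\Lm+\frac12$, which is excluded.

In (\ref{F2}), $\Lm=-1-2|s|$, so $L(\xi)\leq-\frac12$ and $y\neq0$. Also $y^2\leq\frac32$. If $y<0$ and $s\geq\frac34$, then $L(\xi)>-\frac32>\Lm+\frac12$, which is again excluded.
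\end{proof}

\subsection{Solution sets}

Let $D_m$ comprise those $\omega\in\Omega_n$ for which the affine hull of $\X_\omega$ has dimension $m$.

\begin{proposition}\label{sets}
The map $\omega\mapsto\X_\omega$ is continuous on each of $D_0,\ldots,D_n$. No partition into fewer classes has this property, even among the problems with $A=I$ and $B\succ O$.
\end{proposition}

\begin{proof}
On $D_0$, use Lemma \ref{closed}. On $D_m$ with $m\geq1$, the centred form has solution set (\ref{set}), with $H$ of constant rank $n-m$. Both $H^-$ and the projection $I-H^-H$ are continuous at constant rank. Hence so is the set (\ref{set}).

Now take any partition on whose classes $\X_\omega$ is continuous. If $\omega\in D_m$, every compact set close enough to $\X_\omega$ contains $m+1$ affinely independent points. So $\omega$ has an open neighbourhood in which no member of $D_0\cup\cdots\cup D_{m-1}$ shares its class.

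Consider minimising $\|x\|^2$ subject to $x'Bx=1$, with $B\succ O$. This problem lies in $D_m$, where $m$ is the multiplicity of the largest eigenvalue of $B$. Let $\omega_n$ have $B=I$. For $m\geq2$, obtain $\omega_{m-1}\in D_{m-1}$ from $\omega_m$ by slightly lowering one of the largest eigenvalues. Obtain $\omega_0\in D_0$ from $\omega_1$ by moving the target slightly from the origin towards one of the two solutions. Make each change small enough to stay within the neighbourhoods of all the problems already chosen. Then $\omega_n,\ldots,\omega_0$ lie in distinct classes.
\end{proof}

\section{Rates of change}\label{S:rates}

\begin{definition}
For $\omega\in\Omega_n$ and $\delta>0$, put
\[
E_\omega(\delta):=\sup\{\dist(\widetilde x,\X_\omega):\ \widetilde\omega\in\Omega_n,\ \|\widetilde\omega-\omega\|\leq\delta,\ \widetilde x\in\X_{\widetilde\omega}\}.
\]
Put $\alpha(\omega):=1/2$ if $\omega$ is pointlike. Otherwise, in terms of its centred form, put
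\[
\alpha(\omega):=\begin{cases}
1/2&\text{if }Q(0)=0\text{ and }b=0,\\
1/3&\text{if }Q(0)\neq0,\ H\text{ is singular and }\zeta=0,\\
1&\text{in all other cases.}
\end{cases}
\]
\end{definition}

Geometrically, the exponent is $1/2$ when the solution is a singular point of the quadric. It is $1/3$ when the solution is unique and the target is a centre of principal curvature there. The latter reflects the quartic growth found in \cite{JL,SGE}, whose gradient inequalities are close relatives of the upper bounds below.

\begin{proposition}\label{rates}
Let $\omega\in\Omega_n$ and $\alpha=\alpha(\omega)$. For all small $\delta$, the quantity $E_\omega(\delta)$ lies between two fixed positive multiples of $\delta^\alpha$. If $\widetilde\omega\to\omega$ within the case $C_j$ containing $\omega$, then $\xi(\widetilde\omega)-\xi(\omega)=O(\|\widetilde\omega-\omega\|^\alpha)$.
\end{proposition}

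\begin{proof}
Implied constants may depend on $\omega$, and a tilde marks the perturbed problem. Translating the whole problem by $\delta e_1$ gives the lower bound whenever $\alpha=1$.

If $\omega$ is pointlike, completing the square shows that perturbed feasible sets lie within $O(\delta^{1/2})$ of $X$. This order is attained by changing $k$ by $\delta$, with the sign that preserves feasibility.

Let $\omega$ be two-sided. By Lemma \ref{centre}, it suffices for upper bounds to compare centred forms. For lower bounds, any $O(\delta)$ perturbation of the centred form of $\omega$ pulls back, with $\lambda_0$, $t$ and $T$ held fixed, to an $O(\delta)$ perturbation of $\omega$.

\smallskip
\emph{(i) Suppose $Q(0)=0$.} If $b\neq0$, then $\widetilde Q$ has opposite signs at $\pm K\delta b$ for a large constant $K$, so $\widetilde\rho=O(\delta)$. If $b=0$, choose $v_\pm$ with $v_\pm'Bv_\pm=\pm1$. Then $\widetilde Q$ has opposite signs at $K\delta^{1/2}v_\pm$, so $\widetilde\rho=O(\delta^{1/2})$. This order is attained by $\widetilde Q=Q-\delta$.

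\smallskip
\emph{(ii) Suppose $Q(0)\neq0$: upper bounds.} Evaluating the identity (\ref{identity}) for each problem at a solution of the other gives $\widetilde\rho^{\,2}=\rho^2+O(\delta)$. Let $\widetilde\lambda$ be the perturbed multiplier, and put $\sigma:=1-\lh/\widetilde\lambda$, which tends to $0$ with $\delta$. A perturbed solution $\widetilde x$ satisfies $\widetilde x+\widetilde\lambda(B\widetilde x+b)=O(\delta)$. Hence
\begin{equation}\label{normal}
H(\widetilde x-c)=\sigma\widetilde x+O(\delta),\qquad\|\widetilde x\|^2=\rho^2+O(\delta).
\end{equation}
Write $\widetilde x=c+u+v$, with $u$ in the null space of $H$ and $v$ in its range. The two components of the first relation in (\ref{normal}) give
\begin{equation}\label{components}
\sigma u=O(\delta),\qquad v=\sigma H^-c+O(\sigma^2+\delta).
\end{equation}
The second relation then gives
\begin{equation}\label{norm}
\|u\|^2-\zeta^2+2\sigma\,c'H^-c=O(\sigma^2+\delta).
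\end{equation}

If $\zeta>0$, then $\|u\|\to\zeta$ by (\ref{norm}), and so $\sigma=O(\delta)$ by (\ref{components}). Thus $v$ and $\|u\|-\zeta$ are $O(\delta)$, as is $\dist(\widetilde x,\X)$.

If $\zeta=0$, then $\|c\|=\rho>0$, so $c'H^-c>0$. Now (\ref{norm}) gives
\begin{equation}\label{cusp}
\sigma=O(\|u\|^2+\delta),\qquad\|u\|^2=O(|\sigma|+\delta).
\end{equation}
When $H$ is nonsingular, $u=0$ and so $\widetilde x-c=O(\delta)$. When $H$ is singular, (\ref{components}) and (\ref{cusp}) give $\|u\|^3=O(\delta)$, and then $v=O(\delta^{2/3})$.

\smallskip
\emph{(iii) The lower bound when $\alpha=1/3$.} Keep $Q$, and minimise $\|x-\delta u_0\|^2$, where $u_0$ is a unit null vector of $H$. Solutions $\widetilde x$ tend to $c$, and $Bc+b=-c/\lh\neq0$. So $\widetilde x-\delta u_0+\widetilde\lambda(B\widetilde x+b)=0$ for a multiplier $\widetilde\lambda\to\lh$. With $\sigma$ as before, this reads
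\[
H(\widetilde x-c)=\sigma\widetilde x+(1-\sigma)\delta u_0 .
\]
Also $\rho\leq\|\widetilde x\|\leq\rho+2\delta$. Thus (\ref{normal}) and (\ref{cusp}) still hold, while now $\sigma u=-(1-\sigma)\delta u_0$. Hence $\delta=O(\|u\|^3+\delta\|u\|)$. Since $u\to0$, it follows that $\delta=O(\|u\|^3)$, as required.

\smallskip
\emph{(iv) The map $\xi$.} If $\X_\omega$ is a single point, the claim follows from the bound on $E_\omega$. Otherwise $\zeta>0$ and $j\leq n$. By (ii), both $\rho$ and $\lh$ change by $O(\delta)$. Each of $\Sigma_1,\ldots,\Sigma_j$ contains at least two points, so $|\kappa_i|<1$ for $i<j$. The formulae for $p_j$ are therefore smooth in $(\rho,\lh,Q)$ near the given values, and $p_j$ changes by $O(\delta)$.
\end{proof}

\section{Solving $\mathbb{P}_\omega$}

\begin{theorem}\label{main}
For every $n\geq1$, the well-posed problems, convex or not, are resolved as follows.
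\begin{enumerate}
\item[(a)] A pointlike problem has the single solution $-B^{-1}b$. A two-sided problem has $\Lm_\omega=l_0+\rho^2$. Its solution set is $\{t\}$ if $\rho=0$, and is otherwise
\[
\X_\omega=\{t+T(c+u):Hu=0,\ \|u\|=\zeta\}.
\]
\item[(b)] For a two-sided problem, the first feasible point among
\[
t+Tp_1,\ \ldots,\ t+Tp_{n+1}
\]
exists and is a global minimiser. The resulting solution $\xi$ is continuous on each of the $n+1$ cases $C_1,\ldots,C_{n+1}$.
\item[(c)] The whole solution set is continuous on each of the $n+1$ classes $D_0,\ldots,D_n$.
\item[(d)] The number $n+1$ is the least possible in both (b) and (c), already for regular problems with $A=I$. In (b), it remains so for $\varepsilon$-resolutions with $\varepsilon\leq1/2$.
\item[(e)] The greatest distance from $\X_\omega$ to a solution of a problem within $\delta$ of $\omega$ has exact order $\delta^{\alpha(\omega)}$ as $\delta\to0$, where $\alpha(\omega)\in\{1,\frac12,\frac13\}$. Within the case containing $\omega$, the solution $\xi$ changes by $O(\delta^{\alpha(\omega)})$.
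\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma \ref{centre} and Proposition \ref{value}. Part (b) is Proposition \ref{upper}. Parts (c) and (d) follow from Propositions \ref{lower} and \ref{sets}. Part (e) is Proposition \ref{rates}.
\end{proof}

Part (a) recovers the values and solution sets of \cite[Theorem 8.1]{ACG}. Its extension to non-convex objectives also follows from \cite{More}. The contribution of the present paper lies in parts (b) to (e).

\section{Inequality constrained variant}\label{S:ineq}

Allowing interior solutions costs no further case.

\begin{theorem}\label{ineq}
The inequality variant on $\Omega_n^{\leq}$ has a stable resolution with $n+1$ cases. No $\frac12$-resolution has fewer, even for the fixed constraint $\|x\|^2\leq1$.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{lower}. Let $J$ comprise those $\omega\in\Omega_n^{\leq}$ with $A\succ O$ and $Q(-A^{-1}a)\leq0$. These have the unique solution $-A^{-1}a$.

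Let $\omega\in\Omega_n^{\leq}\setminus J$. If $A\succ O$, then $Q(-A^{-1}a)>0$. If not, any $u\neq0$ with $u'Au\leq0$ has $u'Bu>0$. Either way $Q$ takes both signs, so $\omega$ is two-sided.

Suppose that a solution $x$ of the inequality variant has $Q(x)<0$. Then $x$ minimises $L$ on $R^n$, and $A$ is singular because $\omega\notin J$. Take $u\neq0$ with $Au=0$. Then $L$ is constant on the line $x+Ru$, which meets $X$ in two points since $u'Bu>0$. It follows that, outside $J$, every solution of $\mathbb{P}_\omega$ solves the inequality variant, and that the latter has a unique solution whenever $\mathbb{P}_\omega$ does.

Use $\xi$ on the cases $(C_j\cap\Omega_n^{\leq})\setminus J$, for $j\leq n$. The remaining problems form $(C_{n+1}\cap\Omega_n^{\leq})\cup J$. Each of them has a unique solution, which is continuous on this last case by Lemma \ref{closed}.
\end{proof}

\section{Intrinsic instability}\label{S:instability}

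\subsection{The number of tests in an algorithm}

Consider a finite binary decision tree. Each internal node makes a test on $\omega$, and each leaf returns a point that depends continuously on the inputs reaching it. Following Smale \cite{Smale}, we measure its \emph{topological complexity} by the total number of internal nodes. The tree has \emph{tolerance} $\varepsilon$ if its leaves form an $\varepsilon$-resolution.

\begin{theorem}\label{tree}
Let $K$ be a compact subset of $\Omega_n$, or of $\Omega_n^{\leq}$ for the inequality variant, and let $\varepsilon>0$. There is a tree of tolerance $\varepsilon$ on $K$ with $n$ internal nodes and depth $\lceil\log_2(n+1)\rceil$, whose tests are polynomial inequalities and whose outputs are polynomials. If $\varepsilon\leq1/2$ and $K$ contains the family (\ref{F1}) or (\ref{F2}), neither number can be reduced, whatever tests are allowed.
\end{theorem}

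\begin{proof}
The lower bounds hold because, by Proposition \ref{lower}, the tree has at least $n+1$ leaves.

For the upper bound, let $W$ be the set of $(\omega,x)\in K\times R^n$ satisfying both tolerance inequalities strictly. It is relatively open, by Lemma \ref{closed}. Take the stable resolution $\xi$ of Theorem \ref{main} or \ref{ineq}, and let $K_1,\ldots,K_{n+1}$ be the intersections of its cases with $K$.

We first enlarge each $K_j$ to an open subset $G_j$ of $K$. For each $\omega\in K_j$, choose an open ball $N_\omega$ in $K$ centred at $\omega$, and an open ball $Y_\omega$ in $R^n$ centred at $\xi(\omega)$, with $N_\omega\times Y_\omega\subseteq W$. Take $N_\omega$ so small that $\xi$ maps into $Y_\omega$ all points of $K_j$ within twice its radius of $\omega$. Let $G_j$ be the union of the $N_\omega$. Using a locally finite partition of unity $(\psi_\omega)$ subordinate to these balls, put $\xi_j:=\sum_\omega\psi_\omega\,\xi(\omega)$. At any point of $G_j$, consider the contributing ball $N_\omega$ of largest radius. All the contributing values of $\xi$ lie in the convex set $Y_\omega$. So $\xi_j$ is continuous on $G_j$, with graph in $W$.

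Next take a partition of unity $(\chi_j)$ on $K$ subordinate to $(G_j)$. By the Stone--Weierstrass theorem, there are polynomials $\pi_j$ with sum $1$ and with $|\pi_j-\chi_j|\leq2^{-n-1}$ on $K$. Label the leaves of a balanced binary tree by $1,\ldots,n+1$. At each node, move to the side whose leaves have the larger sum of the $\pi_j$, going left in a tie. The leaf $j$ reached has $\pi_j\geq2^{-n}$. The input therefore lies in the compact set $\{\chi_j\geq2^{-n-1}\}\subseteq G_j$. On that set, $\xi_j$ can be replaced by a polynomial map whose graph is still in $W$.
\end{proof}

\subsection{Ill-posed problems}

The class $\Omega_n$ omits some strictly convex problems, namely those in which $Q$ keeps one sign and vanishes on an affine subspace of positive dimension. Each is solved by a projection. Even so, they cannot be included without extra cases.

\begin{proposition}\label{illposed}
Let $n\geq2$. For the class of all feasible problems with $A\succ O$ and $B\neq O$, the least number of cases in a stable resolution lies between $n+2$ and $2n$.
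\end{proposition}

\begin{proof}
A member of this class outside $\Omega_n$ has $X=\{x:Bx+b=0\}$, with $B$ of rank between $1$ and $n-1$. After centring with $\lambda_0=0$, its solution is $-B^-b$, which is continuous at constant rank. Together with Theorem \ref{main}, this gives $2n$ cases.

For the lower bound, take any stable resolution. For $(u,s)\in Z$ and $\eta\geq0$, let $\omega_\eta(u,s)$ be given by
\[
L(x)=\|x-\tfrac12su\|^2,\qquad Q(x)=\eta\,\bigl(1-(u'x)^2\bigr)+\|x\|^2-(u'x)^2 .
\]
For $\eta>0$, feasible points have $|u'x|\geq1$, and $\pm u$ are feasible. The solution is thus $u$ if $s>0$, $-u$ if $s<0$, and either if $s=0$. By Lemma \ref{fan}, some $\omega_\eta(z_\eta)$ is a limit of members of the family $\omega_\eta$ from each of $n+1$ cases.

Let $\eta\to0$ along a sequence on which these cases are fixed and $z_\eta\to(u,s)$. Each of the $n+1$ cases then contains problems tending to $\omega_0(u,s)$ whose solutions have norm $1$. But $\omega_0(u,s)$ has the unique solution $\frac12su$. By continuity, it belongs to none of them.
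\end{proof}

\section{Discussion}\label{S:discussion}

The instability described in \cite{ACG} has an exact measure. A continuous solution of the well-posed problems in $n$ variables needs $n+1$ cases, and Definition \ref{recursion} achieves that number. However the cases are chosen, at least $n+1$ of them meet at some problem, where arbitrarily small errors in the data can lead to any of them.

The construction also bears on computation. Once the centred form, $\lh$ and $\rho$ are known, it uses only arithmetic and square roots. Every candidate has exactly the optimal loss of the centred form, so the test $Q(p_j)=0$ can be replaced by $|Q(p_j)|\leq\varepsilon$. No gain in speed over existing methods is claimed.

Two questions remain open.
\begin{enumerate}
\item What is the exact number in Proposition \ref{illposed}? It is $4$ for $n=2$, but the bounds proved here differ for $n\geq3$.
\item Can Definition \ref{recursion} be implemented with a good bound on rounding error, without adding tests? Its denominators never vanish, but they can be small.
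\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AN} S. Adachi and Y. Nakatsukasa. Eigenvalue-based algorithm and analysis for nonconvex QCQP with one constraint. \emph{Math. Program.} 173 (2019), 79--116.

\bibitem{ACG} C. J. Albers, F. Critchley and J. Gower. Explicit minimisation of a convex quadratic under a general quadratic constraint: a global, analytic approach. arXiv:1707.06467, 2017.

\bibitem{Fan} K. Fan. A generalization of Tucker's combinatorial lemma with topological applications. \emph{Ann. of Math.} 56 (1952), 431--437.

\bibitem{Finsler} P. Finsler. \"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. \emph{Comment. Math. Helv.} 9 (1936/37), 188--192.

\bibitem{Hertling} P. Hertling. Topological complexity with continuous operations. \emph{J. Complexity} 12 (1996), 315--338.

\bibitem{HLS} Y. Hsia, G.-X. Lin and R.-L. Sheu. A revisit to quadratic programming with one inequality quadratic constraint via matrix pencil. arXiv:1312.1400, 2013.

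\bibitem{JLW} R. Jiang, D. Li and B. Wu. SOCP reformulation for the generalized trust region subproblem via a canonical form of two symmetric matrices. \emph{Math. Program.} 169 (2018), 531--563.

\bibitem{JL} R. Jiang and X. Li. H\"olderian error bounds and Kurdyka--\L ojasiewicz inequality for the trust region subproblem. \emph{Math. Oper. Res.} 47 (2022), 3025--3050.

\bibitem{LTY} G. M. Lee, N. N. Tam and N. D. Yen. Stability of linear-quadratic minimization over Euclidean balls. \emph{SIAM J. Optim.} 22 (2012), 936--952.

\bibitem{More} J. J. Mor\'e. Generalizations of the trust region problem. \emph{Optim. Methods Softw.} 2 (1993), 189--209.

\bibitem{MS} J. J. Mor\'e and D. C. Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Statist. Comput.} 4 (1983), 553--572.

\bibitem{KKT} \emph{Properties on the KKT system of parametric quadratic minimization with a ball constraint.} arXiv:2612.36863, 2026.

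\bibitem{Schwarz} A. S. Schwarz. The genus of a fiber space. \emph{Amer. Math. Soc. Transl. Ser. 2} 55 (1966), 49--140.

\bibitem{SGE} \emph{Sharp gradient exponents for equality-constrained generalized trust-region subproblems.} arXiv:2612.36926, 2026.

\bibitem{Smale} S. Smale. On the topology of algorithms, I. \emph{J. Complexity} 3 (1987), 81--89.

\bibitem{Vassiliev} V. A. Vassiliev. Cohomology of braid groups and complexity of algorithms. \emph{Funct. Anal. Appl.} 22 (1988), 182--190.

\bibitem{WH} Y. Wang and S. Hu. Upper H\"olderian with explicit exponent of solution mapping with applications to ball constrained least squares problems. arXiv:2608.22436, 2026.

\bibitem{XWS} Y. Xia, S. Wang and R.-L. Sheu. S-lemma with equality and its applications. \emph{Math. Program.} 156 (2016), 513--547.

\bibitem{Ziegler} M. Ziegler. Real computation with least discrete advice: a complexity theory of nonuniform computability with applications to effective linear algebra. \emph{Ann. Pure Appl. Logic} 163 (2012), 1108--1139.

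\end{thebibliography}

\appendix
\section{Two worked examples}

Both examples are centred forms with $n=2$.

\begin{example}
Let $Q(x)=1-(u'x)^2$, where $u=(\cos\theta,\sin\theta)'$ and $0\leq\theta<\pi$. Then $\lh=\rho=1$, $H=I-uu'$ and $p_1=e_1$. For $\theta=0$ this point is feasible, and Case $C_1$ applies. For $\theta>0$ we find $\nu_1=(\sin\theta,-\cos\theta)'$, $\kappa_1=0$ and $p_2=u$, so Case $C_2$ applies. As $\theta\to\pi$, the problem returns to the one with $\theta=0$, while $p_2\to-e_1$. This is why these two cases cannot be merged.

Now let $Q(x)=(1-x_2/3)(1+x_2)$, so that the two lines are at different distances from the origin. Here $\lh=3/2$, $\rho=1$ and $H=\operatorname{diag}(1,\frac12)$. We find $\nu_1=(2,1)'/\sqrt5$ and $\kappa_1=-1/\sqrt5$. The second candidate, $(-\frac45,\frac35)'$, is infeasible. Case $C_3$ applies, with solution $p_3=(0,-1)'$.
\end{example}

\begin{example}
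Let $Q(x)=1-x_2-x_1^2/2$. Then $\lh=2$, $H=\operatorname{diag}(0,1)$, $c=(0,1)'$ and $\zeta=0$, so $\alpha=1/3$. If the target moves to $\delta e_1$, the loss along the parabola becomes $1+\delta^2-2\delta x_1+x_1^4/4$. It is least at $x_1=(2\delta)^{1/3}$, in agreement with Theorem \ref{main}(e).
\end{example}

\end{document}
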